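\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wass}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Infinite depth transmits everything, one bit, or nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field calculations suggest that correlations can cross a very deep network only if it is initialized orthogonally and at criticality. The evidence compares a few weight ensembles at large width. We prove this necessity at every width $N\ge3$, over the class of rotation-invariant initializations. For normalized networks with independent, identically distributed blocks, which may be arbitrary measurable maps, there are exactly three possibilities: every block is an orthogonal matrix up to sign, or a single bit of the input survives, or the input distribution is forgotten. At finite depth, the distortion of correlations equals the sum of the nonlinearities of the blocks, capped at one, up to constants independent of width, depth and architecture. For unnormalized perceptrons with a sigmoidal activation and invertible weights, exactly one initialization transmits correlations without an exponentially vanishing signal: zero biases and orthogonal weights at the critical gain. The main tool is an exact finite-width duality between the correlation flow and a Markov chain on spherical frequencies.
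\end{abstract}
\maketitle

\section{Research overview}

\noindent\textbf{Context.} A network is drawn at random before it is trained, and one wants to know how much of the geometry of the data reaches its last layer. The usual diagnostic is the correlation between the representations of two inputs. At infinite width it obeys a deterministic recursion, with an ordered and a chaotic phase, and in both phases its limit is independent of the inputs \cite{poole,schoenholz}. Orthogonal weights have long been advocated as a way to go deeper \cite{saxe,pennington}.

Combette, Pustelnik and Venaille \cite{cpv} recently studied the critical point at which biases vanish and the signal decays algebraically. They find that the limiting correlation there still depends on the inputs, that it determines the neural tangent kernel, and that orthogonal weights protect it from finite-width noise while Gaussian weights do not. They conclude that orthogonality and criticality are required. Their analysis compares two ensembles and sends width to infinity first. It leaves open whether another weight law, another activation or another kind of block could do as well.\\

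\noindent\textit{Focus on infinite width --} The correlation map of a wide layer is a power series with nonnegative coefficients \cite{daniely}. Depth therefore acts as a branching process on polynomial degrees \cite{liang}, which governs the angular spectrum of the network \cite{dilillo}. Activations can be reshaped so that the composed map stays close to the identity \cite{martens}. These arguments rely on the correlation being deterministic.\\

\noindent\textit{Focus on finite width --} Here the known results treat particular models. Expansions in $1/N$ show that fluctuations saturate in orthogonal networks \cite{day,guillen}, and the edge of chaos is shifted \cite{caesar}. Diffusion limits describe shaped and residual networks \cite{lnr,hayou}. Products of random matrices collapse to rank one \cite{furstenberg,daneshmand}, and sign networks are noise sensitive \cite{jonasson}. We know of no result that rules out all alternatives to orthogonality.\\

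\noindent\textit{Focus on random dynamics --} The closest mathematical precedents concern invertible maps. Antonov \cite{antonov} showed that minimal random circle homeomorphisms are conjugate to rotations or synchronize up to a finite symmetry. Baxendale \cite{baxendale} related degenerate Lyapunov spectra of smooth flows to invariant geometric structures. Network blocks can fold, saturate and quantize, so neither theory covers them.\\

\noindent\textbf{Contribution.} We prove three theorems, each valid at every width $N\ge3$. Theorem~\ref{thm:tri} classifies the infinite-depth behaviour of all normalized networks with identically distributed isotropic blocks. Unless the blocks are orthogonal up to sign, at most one bit survives. No smoothness, invertibility or moment condition is needed. Theorem~\ref{thm:sum} is a two-sided finite-depth estimate with universal constants, for blocks that may differ from layer to layer. It shows that no activation can carry Gaussian layers faithfully beyond depth of order $N$, and that the $L^{-1/2}$ scaling of residual branches is forced. Theorem~\ref{thm:mlp} treats the unnormalized perceptron of \cite{cpv} with sigmoidal activation. It turns their conclusion on correlation propagation into a necessary and sufficient condition.\\

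\noindent\textbf{Outline.}
\begin{itemize}
\item Section~\ref{sec:setup} defines the networks and the observables.
\item Section~\ref{sec:dual} establishes the duality with a Markov chain on frequencies.
\item Section~\ref{sec:tri} classifies the positive recurrent classes of that chain and deduces the trichotomy.
\item Section~\ref{sec:sum} shows that the distortions of successive layers cannot cancel.
\item Section~\ref{sec:mlp} removes the normalization, which is where criticality enters.
\item Section~\ref{sec:disc} discusses consequences and limitations.
\end{itemize}
Technical lemmas are proved in the appendices.

\section{Background and Preliminaries}\label{sec:setup}

\subsection{Network architectures and initialization}

\noindent\textbf{Normalized networks.} Let $S$ be the unit sphere of $\R^N$, with $N\ge3$, and let $\sigma$ be its uniform probability measure. A \emph{block} is a random map $f:S\to S$, jointly measurable in the randomness and the input. It is \emph{isotropic} if, for each orthogonal $O$, there is an orthogonal $O'$ such that $f\circ O$ and $O'\circ f$ have the same law.

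This holds with $O'=I$ for any block that starts with an independent Gaussian or Haar matrix and ends by normalizing, whatever happens in between. It holds with $O'=O$ for normalized residual blocks $x\mapsto x+W_2\phi(W_1x+b)$ with such matrices. Bias-free networks with a positively homogeneous activation, such as leaky ReLU, are included because they act on directions.

Inserting independent Haar matrices between independent isotropic blocks changes the network, in law, only by rotations of its outputs. None of our statements sees these rotations. We therefore work with independent \emph{layers}
\begin{equation}
F_\ell=Q'_\ell\circ f_\ell\circ Q_\ell,\qquad \Psi_L=F_L\circ\dots\circ F_1,
\end{equation}
where $Q_\ell$, $Q'_\ell$, $f_\ell$ are independent and $Q_\ell,Q'_\ell$ are Haar distributed on $O(N)$. Each $F_\ell(x)$ has law $\sigma$, and $\Psi_L$ is itself a layer. In Sections~\ref{sec:dual} and~\ref{sec:sum} the width may vary with $\ell$, provided it is at least $3$.\\

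\noindent\textbf{Perceptrons.} Section~\ref{sec:mlp} concerns the network
\begin{equation}\label{eq:mlp}
z_1=W_1x+b_1,\qquad z_{\ell+1}=W_{\ell+1}\phi(z_\ell)+b_{\ell+1}\in\R^N,
\end{equation}
where $\phi$ acts entrywise and the pairs $(W_\ell,b_\ell)$ are independent copies of $(W,b)$. Write $\phi_p=\phi^{(p)}(0)$ and fix a unit vector $e$.

\noindent\textbf{H1} -- $\phi$ is odd, bounded, real analytic, strictly increasing and concave on $[0,\infty)$, with $\phi_3<0$. Examples are \texttt{tanh}, \texttt{erf} and \texttt{arctan}.

\noindent\textbf{H2} -- $W$ and $b$ are independent, $W$ is almost surely invertible, and $\E\log^2|We|<\infty$. For all orthogonal $U,V$, the matrix $UWV$ has the law of $W$ and $Ub$ has the law of $b$.

The laws of the singular values of $W$ and of $|b|$ are otherwise free.

\subsection{Correlation, harmonics and nonlinearity: definitions}

\begin{itemize}
\item The \emph{correlation} $\rho_L(x,y)$ is the cosine of the angle between the representations of $x$ and $y$ at depth $L$. We write $\Psi_*\mu$ for the image of a measure $\mu$, and $\Wass$ for the Wasserstein-1 distance.

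\item Let $\Pi_j$ be the projection of $L^2(\sigma)$ onto spherical harmonics of degree $j$, and $G_j$ the Gegenbauer polynomial with $G_j(1)=1$. Thus $G_0=1$, $G_1(t)=t$, and $G_j$ has the parity of $j$. By the addition formula, $G_j(x\cdot y)=\langle Y_j(x),Y_j(y)\rangle$ for a unit vector $Y_j(x)$ whose coordinates span the harmonics of degree $j$. We use two classical facts \cite{schoenberg,szego}. Since $N\ge3$,
\begin{equation}\label{eq:decay}
|G_j(t)|<1\quad(j\ge1),\qquad \lim_{j\to\infty}G_j(t)=0,\qquad\text{for }|t|<1 .
\end{equation}
For scalar or vector-valued $u\in L^2(\sigma)$, Haar $Q$, and \emph{every} $x,y\in S$,
\begin{equation}\label{eq:schur}
\E\langle u(Qx),u(Qy)\rangle=\sum_{j\ge0}\|\Pi_ju\|^2\,G_j(x\cdot y).
\end{equation}
For polynomials this is Schur orthogonality. It extends to $L^2$ because $Qx$ and $Qy$ are uniform.

\item The \emph{nonlinearity} and the \emph{distortion} of a layer are
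\begin{equation}
\delta(F)=\E\min_{A\text{ linear}}\int|F(x)-Ax|^2\,d\sigma(x),\qquad
\Delta(F)=\sup_{x,y}\big|\E[F(x)\cdot F(y)]-x\cdot y\big|.
\end{equation}
Because outputs have unit norm, a non-orthogonal weight matrix contributes to $\delta$, as do a bias and an activation.
\end{itemize}

\subsection{Aim of this work}

We seek all laws of the layers for which $\rho_L$ keeps a dependence on the inputs as $L\to\infty$ at fixed width. For the other laws, we seek the depth at which correlations become distorted.

\section{Correlation flow as a Markov chain on frequencies}\label{sec:dual}

The law of $F(x)\cdot F(y)$ depends only on $x\cdot y$. Hence $(\rho_L)$ is a Markov chain on $[-1,1]$, with transition operator $Pg(x\cdot y)=\E g(F(x)\cdot F(y))$. Set
\begin{equation}
p_{ij}(F)=\E\|\Pi_j(Y_i\circ F)\|^2 .
\end{equation}

\begin{lemma}\label{lem:dual}
The matrix $p(F)$ is stochastic, $p_{00}=1$, and $p_{11}=1-\delta(F)$. Moreover
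\begin{equation}\label{eq:dual}
PG_i=\sum_{j\ge0}p_{ij}(F)\,G_j,\qquad p(\Psi_L)=p(F_L)\cdots p(F_1).
\end{equation}
The operator $P$ maps $C[-1,1]$ into itself.
\end{lemma}

\begin{proof}
Rows sum to one because $|Y_i|=1$. The function $Y_0$ is constant, and $\Pi_1F$ is the best linear approximation of $F$. The first identity is \eqref{eq:schur} with $u=Y_i\circ f$. Iterating it from the last layer gives the second, by uniqueness of Gegenbauer coefficients. The series converges uniformly, so $P$ sends polynomials to continuous functions. Polynomials are dense and $P$ is a contraction for the supremum norm.
\end{proof}

We call the chain with matrix $p$ the \emph{frequency chain}. It runs from the output to the input, and is the finite-width counterpart of the branching process of \cite{liang}. By \eqref{eq:decay}, mass absorbed at $0$ and mass escaping to infinity are both blind to the input correlation. These two fates correspond to order and chaos. Memory requires mass that stays at finite, nonzero frequencies.

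\section{The need for orthogonality at infinite depth}\label{sec:tri}

\subsection{Three possible behaviours}

\begin{theorem}\label{thm:tri}
Let $N\ge3$ and let the layers be independent copies of $F$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Everything.} Almost surely there is an orthogonal $O$ such that $F(x)=\pm Ox$ for $\sigma$-almost every $x$, where the sign may depend on $x$. In particular $|\rho_L|=|\rho_0|$ almost surely.
\item[(b)] \emph{One bit.} There is a random measurable odd function $s:S\to\{\pm1\}$ such that $\rho_L(x,y)\to s(x)s(y)$ almost surely, for every $x,y$. The layers are odd.
\item[(c)] \emph{Nothing.} There is a law $\eta$ such that $\rho_L(x,y)$ converges in distribution to $\eta$ for all $x\ne\pm y$. Moreover, for any two atomless probability measures $\mu,\mu'$ on $S$,
\begin{equation}\label{eq:merge}
\Wass\big((\Psi_L)_*\mu,(\Psi_L)_*\mu'\big)\longrightarrow0\quad\text{in probability}.
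\end{equation}
\end{enumerate}
\end{theorem}

Here a random function $s$ is odd if $s(-x)=-s(x)$ almost surely for each $x$. Statement \eqref{eq:merge} concerns a single realization of the network, and the data may lie on a manifold of low dimension. The proof occupies the next three subsections.\\

\noindent\textbf{The limiting cloud.} We use the statistical equilibrium of Furstenberg and Le Jan \cite{furstenberg,lejan}. The measure $(F_1\circ\dots\circ F_L)_*\sigma$ has the law of $(\Psi_L)_*\sigma$. It is a martingale in $L$, because $F(x)$ is uniform, so it converges weakly almost surely to a random measure $\nu$. Let $X_1,X_2,\dots$ be independent uniform inputs. Given $\nu$, let $V_1,V_2,\dots$ be independent with law $\nu$. Then
\begin{equation}\label{eq:cloud}
(\Psi_LX_n)_{n\ge1}\longrightarrow(V_n)_{n\ge1}\quad\text{in distribution}.
\end{equation}
Let $\eta$ be the law of $V_1\cdot V_2$. It is invariant under $P$, since $P$ preserves continuity.

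\subsection{Recurrent frequencies and rigid angles}

\noindent\textbf{No positive recurrent frequency.} Suppose that no $j\ge1$ is positive recurrent. Then $(p^L)_{ij}\to0$ for all $i$ and all $j\ge1$. By \eqref{eq:decay} and \eqref{eq:dual}, for $|t|<1$,
\[
P^LG_i(t)=(p^L)_{i0}+o(1)=\E G_i(\Psi_LX_1\cdot\Psi_LX_2)+o(1)\longrightarrow\int G_i\,d\eta .
\]
This gives the convergence in distribution. For atomless $\mu$,
\[
\E\Big|\int Y_i\circ\Psi_L\,d(\mu-\sigma)\Big|^2=\sum_{j\ge1}(p^L)_{ij}\iint G_j(x\cdot y)\,d\mu(x)\,d\mu(y).
\]
The double integral tends to zero as $j\to\infty$, by dominated convergence. Hence the sum tends to zero as $L\to\infty$. Harmonics span a dense subspace of $C(S)$, and the 1-Lipschitz functions are compact modulo constants. This proves \eqref{eq:merge}, so (c) holds.\\

\noindent\textbf{An invariant kernel.} From now on, suppose that there is a positive recurrent class $\mathcal C\neq\{0\}$. It does not contain the absorbing state $0$. Let $\pi$ be its stationary distribution and put
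\begin{equation}
h=\sum_{j\in\mathcal C}\pi_jG_j .
\end{equation}
The kernel $h(x\cdot y)$ is continuous and positive semidefinite. We have $h(1)=1$, $|h|<1$ on $(-1,1)$, and $Ph=h$. Thus $h(\rho_L)$ is a bounded martingale. Let
\[
Z=\{t:\ P^L(h^2)(t)=h(t)^2\text{ for all }L\}.
\]
This closed set consists of the initial correlations for which the martingale is almost surely constant. The continuous functions $P^L(h^2)\ge h^2$ have the same integral against $\eta$, so $\supp\eta\subset Z$. Consequently, almost surely,
\begin{equation}\label{eq:rigid}
v\cdot v'\in Z\qquad\text{for all }v,v'\in\supp\nu .
\end{equation}
We distinguish two cases, according to the size of $\supp\nu$.

\subsection{An infinite cloud forces orthogonality}

Suppose that $\supp\nu$ is infinite with positive probability. We prove (a). The argument is in the spirit of the Beckman--Quarles theorem \cite{bq}, where preserving one distance forces an isometry.

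The function $d(x,y)=(2-2h(x\cdot y))^{1/2}$ is a continuous pseudometric. Identifying points at distance zero gives a space $M$. It is $S$ if $\mathcal C$ contains an odd degree, and the projective space $S/\pm$ otherwise. In both cases $d$ induces the usual topology on $M$.\\

\noindent\textbf{Step 1: equicontinuity.} An infinite compact set contains distinct points arbitrarily close together. By \eqref{eq:rigid}, $\cos\theta\in Z$ for arbitrarily small $\theta>0$. Let $x,y$ be at angle at most $2\theta$. Since $N\ge3$, some $w$ is at angle exactly $\theta$ from both. The triangle inequality gives, almost surely and for every $L$,
\[
d(\Psi_Lx,\Psi_Ly)\le2\,(2-2h(\cos\theta))^{1/2}.
\]
Restrict $\Psi_L$ to a countable dense set and extend by continuity. We obtain a random continuous map $S\to M$ that agrees with $\Psi_L$ almost surely at each point. Its modulus of continuity is deterministic and independent of $L$.\\

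\noindent\textbf{Step 2: all small angles are rigid.} By Arzel\`a--Ascoli, a subsequence of these maps converges in law to a random continuous map $\Gamma:S\to M$. The image of $\nu$ in $M$ has the law of $\Gamma_*\sigma$, whose support $\Gamma(S)$ is connected. With positive probability this support is not a point, and then the geodesic distances between its points fill an interval starting at $0$.

If $M=S/\pm$, the set $Z$ is symmetric. Indeed $h(-1)=1$ is then the maximum of $h$, so the martingale property gives $\Psi_L(-y)=\pm\Psi_L(y)$ almost surely, and $h$ is even. In both cases, \eqref{eq:rigid} therefore yields $[\cos\theta_0,1]\subset Z$ for some $\theta_0\in(0,\pi/2)$. Almost surely, the continuous version of $F$ satisfies
\begin{equation}\label{eq:local}
d(Fx,Fy)=d(x,y)\qquad\text{for all }x,y\text{ at angle at most }\theta_0 .
\end{equation}

\noindent\textbf{Step 3: isometry.} Write $d=D(\mathrm{dist})$, where $\mathrm{dist}$ is geodesic distance. For small $\varepsilon>0$ let $\theta_\varepsilon$ be the smallest solution of $D(\theta)=\varepsilon$. Then $0<\theta_\varepsilon\le\theta_0$, and $\theta_\varepsilon\to0$ with $\varepsilon$.

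Let $(y_t)$ be a unit-speed geodesic and put $g(t)=\mathrm{dist}(Fy_0,Fy_t)$. For $t<\theta_\varepsilon$, \eqref{eq:local} gives $D(g(t))=D(t)<\varepsilon$. Since $g$ is continuous and $g(0)=0$, it follows that $g(t)<\theta_\varepsilon$. At $t=\theta_\varepsilon$ we have $D(g(t))=\varepsilon$, so $g(\theta_\varepsilon)=\theta_\varepsilon$.

Cutting any geodesic into pieces of length at most $\theta_\varepsilon$, and letting $\varepsilon\to0$, shows that $F$ is 1-Lipschitz. A 1-Lipschitz map that preserves the distance $\theta_\varepsilon$ preserves all smaller ones, by the triangle inequality along a geodesic. On each small ball, $F$ is thus induced by an orthogonal matrix, which is unique (up to sign if $M=S/\pm$). As $S$ is connected, one matrix serves for all balls. By Fubini's theorem the original $F$ agrees almost everywhere with its continuous version. This proves (a).

\subsection{A finite cloud carries one bit}

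Suppose that $\supp\nu$ is almost surely finite. We prove (b). The first step resembles the analysis of frame functions in Gleason's theorem \cite{gleason}.

Let $\kappa(x,y)=\lim_Lh(\rho_L(x,y))$. The limit exists almost surely for each pair, can be chosen jointly measurable, and has mean $h(x\cdot y)$. It is the kernel of a positive semidefinite operator $T$ on $L^2(\sigma)$, with $\E\Tr(\Pi_jT\Pi_j)=\pi_j$. Hence
\begin{equation}\label{eq:spectrum}
\Pi_jT=0\ \text{almost surely}\quad\Longleftrightarrow\quad j\notin\mathcal C .
\end{equation}

\noindent\textbf{Step 1: $\mathcal C$ has no even degree.} By \eqref{eq:cloud} and the martingale property, $\int h\,d\eta=\E h(X_1\cdot X_2)=0$. Each quantity $\iint G_j(v\cdot v')\,d\nu(v)\,d\nu(v')$ is nonnegative, so it vanishes almost surely for every $j\in\mathcal C$. As $j\to\infty$ through even values, the same quantity tends to $(\nu\otimes\nu)\{v=\pm v'\}>0$. So $\mathcal C$ contains only finitely many even degrees. By \eqref{eq:spectrum}, the even part of $\kappa(X_1,\cdot)$ equals almost everywhere a polynomial with zero mean.

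On the other hand, by \eqref{eq:cloud}, the sequence $(\kappa(X_1,X_n))_{n\ge2}$ has the law of $(h(V_1\cdot V_n))_{n\ge2}$, which takes finitely many values. So $\kappa(X_1,\cdot)$ takes finitely many values outside a null set, and so does its even part. A polynomial with this property is constant on the sphere, and here the constant is zero. Thus $\Pi_jT=0$ for all even $j$, and $\mathcal C$ consists of odd degrees.

The argument applies to every positive recurrent class other than $\{0\}$. Hence no even $j\ge2$ is positive recurrent.\\

\noindent\textbf{Step 2: collapse onto a line.} The function $h$ is odd and attains its minimum only at $-1$. The martingale property then shows that the layers are odd. Therefore $P^L(h^2)$ is even. The Gegenbauer coefficients of $h^2$ form a probability vector $q$ \cite{schoenberg}, and those of $P^L(h^2)$ are $qp^L$. They vanish at odd $j$, and tend to zero at each even $j\ge2$ by Step 1. By \eqref{eq:decay}, the limit
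\[
\E\kappa(x,y)^2=\lim_LP^L(h^2)(x\cdot y)
\]
is constant on $|x\cdot y|<1$. It is at least $h(x\cdot y)^2$, which approaches $1$ as $y\to x$. So $\kappa^2=1$ almost surely. Since $|h|<1$ on $(-1,1)$, we get $\rho_L(x,y)\to\kappa(x,y)\in\{\pm1\}$. Fix $x_0$ and put $s(x)=\kappa(x,x_0)$. Then $\Psi_Lx-s(x)\Psi_Lx_0\to0$, which proves (b).\\

\noindent\textbf{The cases are exclusive.} Case (a) excludes the others because it conserves $|\rho_L|$. In case (b), $\E s(x)s(y)$ is a continuous function of $x\cdot y$ by \eqref{eq:schur}, and equals $\pm1$ at $\pm1$. It is therefore not constant on $(-1,1)$, which excludes (c). This completes the proof of Theorem~\ref{thm:tri}.\hfill$\square$

\subsection{Examples}\label{sec:examples}

\begin{itemize}
\item \textit{Linear layers --} Let $F(x)=Wx/|Wx|$, with $W$ as in \textbf{H2}. For a standard Gaussian vector $g$, the kernel $\E\sign(g\cdot x)\sign(g\cdot y)=\frac2\pi\arcsin(x\cdot y)$ is invariant under $P$, because $W^\top g$ has a uniform direction. This rules out (c). Case (a) means that $W$ is \emph{conformal}, that is, almost surely a scalar multiple of an orthogonal matrix. Every other law gives (b), and we recover rank collapse \cite{furstenberg}.

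\item \textit{Dynamical isometry is not enough --} Let $f$ take the entrywise absolute value of $Qx$. All Jacobians of the network are exactly orthogonal almost everywhere. But $f$ is neither odd nor of type (a), so the network forgets its input.

\item \textit{Width two is different --} Cut the circle into $m$ equal arcs, rotate them at random, and send each arc to its midpoint. All later layers permute the $m$ clusters created by the first, so $\log_2m$ bits survive. The assumption $N\ge3$ is sharp.
\end{itemize}

\section{Accumulation of distortion at finite depth}\label{sec:sum}

Practical schemes let the layers depend on their position or on the total depth. One might then hope that some layers undo the damage caused by others. The next theorem excludes this, up to a constant factor.

\subsection{A two-sided estimate}

\begin{theorem}\label{thm:sum}
There are universal constants $c,C>0$ with the following property. Let $F_1,\dots,F_L$ be independent layers, with arbitrary laws and arbitrary widths $N_\ell\ge3$, and put $B=\sum_{\ell\le L}\delta(F_\ell)$. Then
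\begin{equation}\label{eq:sum}
\boxed{\;c\min(1,B)\le\Delta(\Psi_L)\le2\min(1,B)\;}
\end{equation}
and $\E|\rho_L(x,y)-x\cdot y|\le4\sqrt B$ for all $x,y$. If all widths equal $N$ and $\Delta(\Psi_L)<c$, then
\begin{equation}\label{eq:near}
\sum_{\ell\le L}\E\min_{O\in O(N)}\int|F_\ell(x)-Ox|^2\,d\sigma(x)\le CN\,\Delta(\Psi_L).
\end{equation}
\end{theorem}

Three points of a great circle satisfy a linear relation. The key fact, proved in Appendix~\ref{app:three}, is that harmonics of any other degree stay uniformly away from such a relation.

\begin{lemma}\label{lem:three}
There are universal $\alpha\in(0,1)$ and $c_0\in(0,1)$ such that, for all $N\ge3$, $j\ne1$ and $u,v,w\in S$,
\[
|Y_j(u)+Y_j(v)-2\cos\alpha\,Y_j(w)|\ge c_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Take inputs $x_-,x_0,x_+$ spaced by $\alpha$ on a great circle. Put $t=\cos\alpha$ and
\[
\Lambda(g)=(2+4t^2)\,g(1)+2g(2t^2-1)-8t\,g(t).
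\]
Then $\Lambda(G_j)=|Y_j(x_+)+Y_j(x_-)-2tY_j(x_0)|^2$. In particular $\Lambda(G_1)=0$, and $\Lambda(G_j)\ge c_0^2$ for $j\ne1$. Also $|\Lambda(g)|\le16\sup|g|$. Set $c_1=c_0^2/16$.

Let $F$ be any layer and $i\ne1$. Lemma~\ref{lem:three}, applied to the three outputs, gives
\begin{equation}\label{eq:noreturn}
c_0^2\le\Lambda(PG_i)=\sum_jp_{ij}\Lambda(G_j)\le16(1-p_{i1}),\qquad\text{so}\qquad p_{i1}(F)\le1-c_1 .
\end{equation}
Next, $c_0^2\,\delta(F)\le\Lambda(PG_1)=\Lambda(PG_1-G_1)\le16\Delta(F)$. Together with $PG_1-G_1=\sum_{j\ne1}p_{1j}(G_j-G_1)$, this yields
\begin{equation}\label{eq:equiv}
c_1\delta(F)\le\Delta(F)\le2\delta(F).
\end{equation}

Now start the frequency chain at $1$ at the output. It leaves $1$ at some layer with probability $q=1-\prod_\ell(1-\delta(F_\ell))$. Suppose that it first leaves at layer $\ell$, towards $i\ne1$. It then ends at $1$ with probability $p_{i1}(\Psi_{\ell-1})$, which is zero if $\ell=1$. Since $\Psi_{\ell-1}$ is itself a layer, \eqref{eq:noreturn} bounds this probability by $1-c_1$. Hence
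\[
c_1q\le\delta(\Psi_L)\le q .
\]
As $\frac12\min(1,B)\le q\le\min(1,B)$, \eqref{eq:sum} follows from \eqref{eq:equiv} applied to $\Psi_L$. The other two claims follow from \eqref{eq:sum}, $\delta(\Psi_L)\le B$, and the single-layer bounds
\begin{equation}\label{eq:single}
\E|F(x)\cdot F(y)-x\cdot y|\le4\sqrt{\delta(F)},\qquad \E\min_O\|F-O\|^2\le C'N\delta(F),
\end{equation}
which are proved in Appendix~\ref{app:single}.
\end{proof}

\subsection{Depth scales of common schemes}

\begin{itemize}
\item \textit{Gaussian weights cannot be compensated --} Let a block be $x\mapsto\psi(Wx)$, where $W$ has $n$ rows of independent standard Gaussian entries and $\psi$ is any independent random map into a sphere. By Mehler's formula, $PG_1(t)=\sum_ma_mt^m$, where the Hermite weights $a_m\ge0$ of $\psi$ sum to one. For $g\sim\mathcal N(0,I_n)$,
\[
\sqrt{a_1}\le\sup_{\Tr A^\top A=1}\E|Ag|=\E|g|/\sqrt n .
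\]
The equality, familiar from Grothendieck inequalities \cite{briet}, follows from concavity in $A^\top A$ and averaging over rotations. The $G_1$ coefficient of $t^m$ is $N\int x_1^{m+1}d\sigma$, which is at most $3/5$ for $m\ne1$. Hence $\delta\ge\frac25\Var(|g|)/n\ge c'/n$, with $c'$ universal. A stack of $L$ such blocks therefore has distortion at least a constant times $\min(1,L/n)$, \emph{whatever follows the matrices}. The choice $\psi(g)=g/|g|$ has $\delta\le1/n$, so this order is attained.

\item \textit{Residual branches --} Let $f(x)$ be the direction of $x+\beta v(x)$, with $\E\|v\|^2<\infty$. Let $v^\perp(x)$ be the component of $v(x)$ orthogonal to $x$. Since $|f(x)-x|\le2\beta|v(x)|$, dominated convergence gives $\delta/\beta^2\to\E\|v^\perp-\Pi_1v^\perp\|^2$ as $\beta\to0$. Unless $v^\perp$ is linear, and hence an infinitesimal rotation, the distortion for small $\beta$ is of order $\min(1,L\beta^2)$.

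\item \textit{The condition $\phi_2=0$ --} Let $f_\ell(x)$ be the direction of $\phi(r_\ell Qx)$, with $\phi$ smooth, $\phi(0)=0$ and $\phi_1>0$. Prescribe the critical decay $r_\ell^2\asymp1/\ell$. At fixed $N$, the same expansion gives $\delta\asymp r_\ell^2$ if $\phi_2\ne0$, and $\delta=O(r_\ell^4)$ otherwise. So $B$ stays bounded exactly when $\phi_2=0$. This is the condition found at infinite width in \cite{cpv}.
\end{itemize}

\section{The need for criticality in the multilayer perceptron}\label{sec:mlp}

Without normalization a new mechanism appears: the signal can shrink into the region where $\phi$ is linear. We show that this is the only way to transmit correlations.

\subsection{Classification of initializations}

Let $[z]$ denote the line through $z$. We say that the perceptron \eqref{eq:mlp} \emph{forgets} if, for any two input laws $\mu,\mu'$ with densities on $\R^N$,
\begin{equation}\label{eq:forget}
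\frac1L\sum_{\ell\le L}\E\,\Wass\big([z_\ell]_*\mu,[z_\ell]_*\mu'\big)\longrightarrow0 .
\end{equation}
Passing to lines discards the sign bit of Theorem~\ref{thm:tri}(b). For a network that forgets, the law of $|\rho_\ell|$ between independent inputs loses its dependence on their densities, along a set of depths of density one.

\begin{theorem}\label{thm:mlp}
Let $N\ge3$ and assume \textbf{H1} and \textbf{H2}. The perceptron fails to forget if and only if, almost surely, $b=0$ and $W=sQ$ with $Q$ orthogonal and $s>0$ a random scalar, where
\[
\text{(i) }\phi_1s=1\text{ almost surely},\qquad\text{or}\qquad\text{(ii) }\E\log(\phi_1s)<0 .
\]
In both cases $\rho_L(x,y)$ converges almost surely for all nonzero $x,y$, and $\rho_\infty-\rho_0\to0$ in probability as $x,y\to0$. The signal $|z_L|^2$ is of order $1/L$ in case (i) and exponentially small in case (ii).
\end{theorem}

Rescaling $\phi$, $W$ and the input, we take $\phi_1=1$. By \textbf{H2} we may insert Haar matrices and use the layers $F(z)=W\phi(Qz)+b$, with compositions $\Psi_\ell$, on $E=\R^N\setminus\{0\}$. The first affine layer of \eqref{eq:mlp} maps densities to densities, so we may condition on it. Concavity of $\phi$ on $[0,\infty)$ gives $|\phi(ra)|\ge|a|\phi(r)$ for $|a|\le1$, and makes $t\mapsto\phi(\sqrt t)^2$ concave. Hence, with $r=|z|$,
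\begin{equation}\label{eq:norm}
\phi(r)\le|\phi(z)|\le\sqrt N\phi(r/\sqrt N)\le r .
\end{equation}
Put $\gamma=\E\log|We|$. There are five regimes:
\begin{center}
\begin{tabular}{ll}
I & $\PP(b\ne0)>0$;\\
II & $b=0$ and $\gamma>0$;\\
III & $b=0$, $W$ is conformal, $\gamma=0$, and $s$ is not constant;\\
IV & $b=0$, $\gamma\le0$, and $W$ is not conformal;\\
V & $b=0$, $W$ is conformal, and either $\gamma<0$ or $s=1$.
\end{tabular}
\end{center}
We show that the network forgets in I--IV and does not in V. When $b=0$, the norms $r_\ell=|\Psi_\ell z|$ satisfy
\begin{equation}\label{eq:radial}
r_{\ell+1}=e^{\xi_{\ell+1}}|\phi(Q_{\ell+1}\Psi_\ell z)|,
\end{equation}
where, by right invariance of $W$, the $\xi_\ell$ are independent copies of $\log|We|$.

\subsection{Recurrent signals are forgotten}

Regimes I--III rest on three lemmas, proved in Appendix~\ref{app:mlp}. Fix a continuous function $u$ on projective space and set $K_\ell(x,y)=\E\,u([\Psi_\ell x])\,u([\Psi_\ell y])$.

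\begin{lemma}\label{lem:kernel}
Every weak-$*$ limit point in $L^\infty(E^2)$ of $\frac1L\sum_{\ell\le L}K_\ell$ has a bounded, continuous, positive semidefinite version $k$. For every $(x,y)\in E^2$, including $x=y$, the process $k(\Psi_\ell x,\Psi_\ell y)$ is a martingale.
\end{lemma}

\begin{lemma}\label{lem:rec}
In regimes I--III, for all $x,y\in E$, almost surely $(\Psi_\ell x,\Psi_\ell y)$ visits some compact subset of $E^2$ infinitely often.
\end{lemma}

\begin{lemma}\label{lem:control}
In regimes I--III there is $z_*\in E$ such that, from any pair in $E^2$, every neighbourhood of $\mathcal T$ is reached with positive probability. Here $\mathcal T=\{(z_*,z_*)\}$ in regime I, and $\mathcal T=\{(z_*,z_*),(z_*,-z_*)\}$ in regimes II and III.
\end{lemma}

Let $k$ be as in Lemma~\ref{lem:kernel}, and put
\[
H(x,y)=k(x,x)+k(y,y)-2k(x,y)\ge0 .
\]
Then $H_\ell=H(\Psi_\ell x,\Psi_\ell y)$ is a bounded martingale. The function $H$ vanishes on $\mathcal T$: when $b=0$ the layers are odd, so $k$ is even in each variable.

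Fix $\varepsilon>0$ and a compact subset of $E^2$. The probability that $H_n<\varepsilon$ is lower semicontinuous in the starting pair. By Lemma~\ref{lem:control} and compactness, there are $n_0$ and $q>0$ such that, from any pair of that set, $H$ drops below $\varepsilon$ within $n_0$ steps with probability at least $q$. Lemma~\ref{lem:rec} and the conditional Borel--Cantelli lemma give $\liminf H_\ell=0$ almost surely. A bounded martingale with limit zero vanishes, so $H=0$.

Thus $k(x,y)=\frac12(k(x,x)+k(y,y))$, and $k$ integrates to zero against $(\mu-\mu')^{\otimes2}$. This holds for every limit point, so
\[
\frac1L\sum_{\ell\le L}\E\Big(\int u([\Psi_\ell x])\,d(\mu-\mu')(x)\Big)^2\longrightarrow0 .
\]
Since $u$ is arbitrary and projective space is compact, \eqref{eq:forget} follows.

\subsection{Vanishing signals}

\noindent\textbf{Non-conformal weights.} In regime IV the variable $|We|$ is not constant, since $W$ would otherwise be conformal. As $\phi$ is bounded, \eqref{eq:norm} and \eqref{eq:radial} give
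\[
\log r_\ell\le C+\min_{1\le m\le\ell}(\xi_m+\dots+\xi_\ell).
\]
The right-hand side tends to $-\infty$ in probability, because $\gamma\le0$ and the walk is nondegenerate. For fixed $n$, the directions at depth $\ell+n$ therefore differ by $o(1)$ in probability from those obtained by replacing $\phi$ with the identity in the last $n$ layers.

These linear layers fall under Theorem~\ref{thm:tri}(b), by Section~\ref{sec:examples}. For them $(p^n)_{20}\to1$, so $P^nG_2\ge2(p^n)_{20}-1$ tends to $1$ uniformly. Letting $\ell\to\infty$ and then $n\to\infty$ gives $|\rho_\ell|\to1$ in probability for every pair of nonzero inputs. All lines merge, and the network forgets.\\

\noindent\textbf{Conformal weights.} In regime V only $\phi$ changes angles. Let $u,u'$ be the two directions after the rotation $Q$, and $r_\ell,r'_\ell$ the two norms. The direction of $\phi(ru)$ is
\[
u+\tfrac{\phi_3}{6}r^2\big(u^3-(u^3\cdot u)u\big)+O(r^4),
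\]
where $u^3$ is the entrywise cube. The term of order $r^2$ is orthogonal to $u$. Given $u$, the component of $u'$ orthogonal to $u$ has mean zero. Hence, with $C$ depending on $N$ and $\phi$,
\begin{equation}\label{eq:incr}
|\rho_{\ell+1}-\rho_\ell|\le C(r_\ell^2+r_\ell'^2),\qquad
\big|\E[\rho_{\ell+1}-\rho_\ell\mid F_1,\dots,F_\ell]\big|\le C(r_\ell^4+r_\ell'^4).
\end{equation}

If $\gamma<0$, then $r_\ell\le r_0e^{\xi_1+\dots+\xi_\ell}$ decays exponentially. So $\sum_\ell r_\ell^2$ is at most $r_0^2$ times an almost surely finite variable that does not depend on the input. The first bound in \eqref{eq:incr} gives both claims on $\rho_\infty$.

If $s=1$, then $r_\ell$ decreases, and \eqref{eq:norm} with $\phi_3<0$ shows that $r_{\ell+1}^{-2}-r_\ell^{-2}$ lies between two positive constants, uniformly for bounded $r_0$. Hence $r_\ell^2\asymp(r_0^{-2}+\ell)^{-1}$ and $\sum_\ell r_\ell^4\le Cr_0^2$. By \eqref{eq:incr}, $\rho_\ell$ is an $L^2$-bounded martingale plus an absolutely convergent series. It converges almost surely, and $\E(\rho_\infty-\rho_0)^2\le C(r_0^2+r_0'^2)$ for $r_0,r_0'\le1$.

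Finally, let $\mu$ and $\mu'$ be concentrated on small inputs close to two orthogonal axes. Then $\E\rho_\infty^2$ is close to $1$ under $\mu\otimes\mu$ and close to $0$ under $\mu\otimes\mu'$. This contradicts \eqref{eq:forget} and completes the proof of Theorem~\ref{thm:mlp}.\hfill$\square$

\section{Discussion}\label{sec:disc}

\noindent\textbf{Summary.} At finite width, a deep stack of identically distributed isotropic blocks keeps more than one bit only if the blocks are orthogonal up to sign. When the blocks vary, their nonlinearities add up and set the distortion. Among sigmoidal perceptrons satisfying \textbf{H2}, the critical orthogonal initialization advocated in \cite{cpv} is the only one that transmits correlations without an exponentially small signal.\\

\noindent\textbf{Implications for learning.} Let $\mu$ and $\mu'$ be the laws of two classes. By \eqref{eq:merge}, in case (c) every readout with a bounded Lipschitz constant has asymptotically the same mean on both classes. This holds even if the readout is fitted to the realized weights with unlimited data. Theorem~\ref{thm:sum} also addresses, for normalized networks, the trade-off between nonlinearity and correlation that \cite{cpv} leaves open. By \eqref{eq:equiv}, the nonlinearity of a network and its distortion agree up to universal constants.\\

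\noindent\textbf{Connections to initialization practice.} Tuning a network to its finite-width edge of chaos does not make it an exception to Theorem~\ref{thm:tri} or~\ref{thm:mlp}. Nor does exact dynamical isometry. Shaped activations and scaled residual branches avoid the trichotomy by changing the blocks with $L$. By Theorem~\ref{thm:sum}, any normalized isotropic scheme with small distortion must have average nonlinearity $O(1/L)$ per block.\\

\noindent\textbf{Limitations and perspectives.} Forgetting is measured in the weak topology. An injective network still determines its input, but through details that a Lipschitz readout cannot resolve. Our results concern representations at initialization and do not rule out training of the inner layers. Theorem~\ref{thm:tri} gives no rate. Theorem~\ref{thm:mlp} averages over depth and does not cover the sine activation, although normalized sine networks fall under the first two theorems.

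Exact isotropy excludes uniform i.i.d.\ entries and convolutions. Some such assumption is needed, since signed permutation matrices with a supercritical gain retain the sign of every coordinate. Attention across tokens and batch normalization act on several vectors at once, and their classification is open.

\appendix

\section{The three-point inequality}\label{app:three}

We prove Lemma~\ref{lem:three}. For $j=0$ the left-hand side equals $2-2\cos\alpha$. Let $j\ge2$. All $O(\cdot)$ terms below are uniform in $j$ and $N$.

\paragraph{Expansion near zero.} The function $y(\theta)=G_j(\cos\theta)$ solves
\[
y''+(N-2)\cot\theta\;y'+(N-1)a\,y=0,\qquad a=\frac{j(j+N-2)}{N-1}>2 .
\]
It is positive definite on the circle, so $y(\theta)=\E\cos(J\theta)$ for a bounded integer-valued variable $J$. Put $m_p=\E J^p$. Matching the terms of order $0$, $2$ and $4$ in the equation gives $m_2=a$ and
\[
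(N+1)m_4=3(N-1)a^2-2(N-2)a,\qquad
(N+3)m_6=5(N-1)am_4-\tfrac{N-2}{3}(20m_4-8m_2).
\]
Hence $\beta=m_4/a^2$ lies in $[5/4,3]$, and $m_6\le15a^3$. In the variable $\tau=\sqrt a\,\theta$,
\begin{equation}\label{eq:arc}
y=1-\frac{\tau^2}2+\frac{\beta\tau^4}{24}+O(\tau^6),\qquad
\arccos y=\tau-\frac{\beta-1}{24}\tau^3+O(\tau^5).
\end{equation}

\paragraph{Separation away from zero.} By the differential equation, Sonin's function $y^2+y'^2/((N-1)a)$ is nonincreasing on $[0,\pi/2]$. Since $|y'|\le a\theta$, it is at most $1-\tau^2+\tau^2/2+O(\tau^4)$. So there is a universal $\tau_0>0$ such that
\begin{equation}\label{eq:sonin}
y(\theta)^2\le1-\tfrac14\min(\tau,\tau_0)^2\qquad(0\le\theta\le\pi/2).
\end{equation}
In particular $y$ stays uniformly away from $-1$ on this interval.

\paragraph{Conclusion.} Let $\vartheta(u,v)$ be the angle between $Y_j(u)$ and $Y_j(v)$. Suppose that $\vartheta(u,w)$ and $\vartheta(v,w)$ are within $\alpha^5$ of a small number $\alpha$. We may assume that $u$ and $v$ are within $\pi/2$ of $w$. For even $j$ this is arranged by changing signs. For odd $j$ it follows from $y(\pi-\theta)=-y(\theta)$ and the last remark.

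By \eqref{eq:sonin}, the $\tau$-distances from $w$ to $u$ and to $v$ are $O(\alpha)$. By \eqref{eq:arc} they equal $\alpha+(\beta-1)\alpha^3/24+O(\alpha^5)$. The $\tau$-distance from $u$ to $v$ is at most their sum, so \eqref{eq:arc} gives
\[
\vartheta(u,v)\le2\alpha-\frac{\beta-1}4\alpha^3+O(\alpha^5)\le2\alpha-\frac{\alpha^3}{20},
\]
provided $\alpha$ is a small enough universal constant. Fix such an $\alpha$.

If unit vectors satisfy $|U+V-2\cos\alpha\,X|<c_0$, then expanding squared norms gives
\[
\langle U,X\rangle=\cos\alpha+O(c_0),\qquad\langle V,X\rangle=\cos\alpha+O(c_0),\qquad\langle U,V\rangle=\cos2\alpha+O(c_0).
\]
For $c_0$ small in terms of $\alpha$, this is incompatible with the previous bound when $U,V,X$ are $Y_j(u),Y_j(v),Y_j(w)$.\hfill$\square$

\section{Single-layer estimates}\label{app:single}

We prove \eqref{eq:single}. Condition on the block $f$. Let $Ax=\Pi_1f(x)$, $\epsilon=\|f-A\|$ and $R=A^\top A-I$, with norms in $L^2(\sigma)$. Since $\|A\|\le\|f\|=1$,
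\begin{equation}\label{eq:quad}
\int|x^\top Rx|\,d\sigma=\int\big||Ax|^2-|f(x)|^2\big|\,d\sigma\le2\epsilon .
\end{equation}
For a uniformly rotated pair $(x,y)$ we have likewise $\E|f(x)\cdot f(y)-Ax\cdot Ay|\le2\epsilon$. Write
\[
4x^\top Ry=(x+y)^\top R(x+y)-(x-y)^\top R(x-y).
\]
The vectors $x\pm y$ have uniform directions, and their squared norms sum to $4$. So \eqref{eq:quad} gives $\E|x^\top Ry|\le2\epsilon$. Adding the two bounds and using $\E\epsilon\le\sqrt\delta$ proves the first inequality.

For the second, let $O$ be an orthogonal polar factor of $A$. Then
\[
\|A-O\|^2\le\frac{\Tr R^2}N\le\frac{N+2}2\int(x^\top Rx)^2\,d\sigma ,
\]
because the integral equals $((\Tr R)^2+2\Tr R^2)/(N(N+2))$. Hypercontractivity gives $\|g^\top Rg\|_{L^2}\le9\|g^\top Rg\|_{L^1}$ for a standard Gaussian vector $g$. The same inequality holds on the sphere, since $|g|$ is independent of $g/|g|$. By \eqref{eq:quad}, $\|A-O\|^2\le162(N+2)\epsilon^2$. The triangle inequality finishes the proof.\hfill$\square$

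\section{Lemmas on the perceptron}\label{app:mlp}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Write $\mathcal PK(x,y)=\E K(Fx,Fy)$, so that $K_{\ell+1}=\mathcal PK_\ell$. Almost surely $F$ is a diffeomorphism onto its image. Hence $\mathcal P$ is the adjoint of a contraction of $L^1(E^2)$, and is weak-$*$ continuous. A limit point $k$ is therefore bounded, positive semidefinite, and satisfies $\mathcal Pk=k$ almost everywhere.

\paragraph{A feature map.} Diagonalize $k$ with respect to a Gaussian measure, so that $k=\sum_n\Phi_n\otimes\Phi_n$ in $L^2$. Subtracting a partial sum leaves a positive semidefinite kernel. Averaging over small balls and using Lebesgue differentiation gives $\sum_n\Phi_n(x)^2\le\|k\|_\infty$ almost everywhere. Thus $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ almost everywhere, for a bounded measurable $\Phi:E\to\ell^2$.

\paragraph{One layer smooths.} The vector $F(x)$ has the law of $t\,We+b$, where $t=|\phi(rv)|$, $r=|x|$, and $v$ is uniform on $S$ and independent of $(W,b)$. The function $v\mapsto|\phi(rv)|$ is analytic. It is not constant, since it takes the values $\phi(r)<\sqrt N\phi(r/\sqrt N)$. Its critical set is therefore null.

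Fix $x_0$ and $\varepsilon>0$. Outside a neighbourhood of that set of measure $\varepsilon$, the gradient is bounded below, uniformly for $r$ near $|x_0|$. So, up to mass $\varepsilon$, the law of $t$ has a uniformly bounded density on a fixed compact interval. The vector $We$ is nonzero and rotation invariant. It follows that, for $x$ near $x_0$ and up to mass $\varepsilon$, the law of $F(x)$ is dominated by one finite absolutely continuous measure $m$.

Approximate $\Phi$ in $L^2(m)$ by continuous maps with the same bound, and then let $\varepsilon\to0$. This shows that $x\mapsto\Phi(Fx)$ is continuous in mean square at $x_0$. Hence $\tilde k(x,y)=\E\langle\Phi(Fx),\Phi(Fy)\rangle$ is continuous and positive semidefinite. It equals $\mathcal Pk=k$ almost everywhere. By dominated convergence $\mathcal P\tilde k$ is continuous too, so $\mathcal P\tilde k=\tilde k$ everywhere.\hfill$\square$

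\subsection{Proof of Lemma~\ref{lem:rec}}

Since $\phi$ is bounded, the norms $r_\ell$ are tight from above. In regimes I and II we show that $1/r_\ell$ is also tight. The pair then lies in a fixed compact set with probability at least $1-\varepsilon$ at each time. It thus visits that set infinitely often with probability at least $1-\varepsilon$, which suffices.

\paragraph{Regime I.} Let $a=\lim_{\varepsilon\to0}\sup_\ell\PP(r_\ell<\varepsilon)$. The law of $b$ has no atom outside $0$, so $\PP(b\ne0,\,|v+b|<\varepsilon)\to0$ uniformly in $v$. On the event $b_{\ell+1}=0$, which is independent of the past and of the weights, \eqref{eq:norm} gives $r_{\ell+1}\ge e^{\xi_{\ell+1}}\phi(r_\ell)$. Hence $a\le\PP(b=0)\,a$, and $a=0$.

\paragraph{Regime II.} Choose $A$ such that $\log\phi(r)\ge\min(\log r,-A)-\gamma/2$ for all $r>0$. Then $D_\ell=(-A-\log r_\ell)^+$ satisfies
\[
D_{\ell+1}\le(D_\ell+\gamma/2-\xi_{\ell+1})^+ .
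\]
So $D_\ell$ is stochastically at most $D_0$ plus the maximum of a random walk with negative drift, which is finite.

\paragraph{Regime III.} We use ladder times, as for critical affine recursions \cite{bbe}. By \textbf{H1}, $\phi(r)^{-2}\le r^{-2}+C$, so
\[
r_{\ell+1}^{-2}\le e^{-2\xi_{\ell+1}}(r_\ell^{-2}+C).
\]
Let $T_n$ be the strict ascending ladder times of the centred walk $\xi_1+\dots+\xi_\ell$, and $\zeta_n>0$ the increments of its ladder heights. Then
\[
r_{T_{n+1}}^{-2}\le e^{-2\zeta_{n+1}}r_{T_n}^{-2}+C(T_{n+1}-T_n).
\]
The coefficient pairs are independent and identically distributed. Finite variance gives $\PP(T_1>m)=O(m^{-1/2})$ \cite{feller}, so $\E\log T_1<\infty$. The series obtained by iterating this inequality with the coefficients in reverse order converges almost surely. Hence $(r_{T_n}^{-2})$ is tight, and $\limsup r_\ell>0$ almost surely.

The ratio of the two norms stays bounded, since both are multiplied by the same scalar $s$. Indeed, by \eqref{eq:norm},
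\[
\frac{r_{\ell+1}}{r'_{\ell+1}}\le\frac{\sqrt N\phi(r_\ell/\sqrt N)}{\phi(r'_\ell)}\le\max\Big(\sqrt N,\frac{r_\ell}{r'_\ell}\Big),
\]
because $\phi$ increases and $\phi(r)/r$ decreases. So both norms exceed some positive level infinitely often. From any such state, the next pair lies in a fixed compact set whenever $s$ lies in a fixed compact interval of $(0,\infty)$. The conditional Borel--Cantelli lemma concludes.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:control}}

Choose an invertible matrix in the support of $W$, with two largest singular values $s_1\ge s_2$, and a number $\beta$ in the support of $|b|$. In regime I we take $\beta>0$. In regimes II and III we have $\PP(|We|>1)>0$, so we can take $s_1>1$. By \textbf{H2}, all matrices with the same singular values and all biases of norm $\beta$ belong to the support, as do all rotations $Q$. By continuity in these parameters, it suffices to steer the pair towards $\mathcal T$ using them. We work in the plane of the first two coordinates, which $\phi$ preserves.

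\paragraph{Acute pairs.} If $x\cdot y>0$, rotate both vectors into the open positive quadrant and iterate
\[
z\longmapsto\frac12\begin{pmatrix}s_1+s_2&s_1-s_2\\ s_1-s_2&s_1+s_2\end{pmatrix}\phi(z)+\frac\beta{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.
\]
This map preserves the coordinatewise order. On the diagonal it acts by $t\mapsto s_1\phi(t)+\beta/\sqrt2$. That function is increasing, concave and bounded, and $\beta>0$ or $s_1>1$, so it has a fixed point $t_*>0$ attracting $(0,\infty)$. Every point of the open quadrant lies between two positive diagonal points. Both orbits therefore converge to $z_*=(t_*,t_*,0,\dots,0)$.

\paragraph{Other pairs, with bias.} Rotate both vectors into the closed upper half-plane and iterate $(v,w)\mapsto(s_2\phi(v),\,s_1\phi(w)+\beta)$. The second coordinates converge to the positive fixed point of $s_1\phi+\beta$. The moduli of the first coordinates converge to fixed points of $s_2\phi$, which are strictly smaller. The pair thus becomes acute.

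\paragraph{Other pairs, without bias.} If $x\cdot y<0$, steer $(x,-y)$ and use oddness. If $x\cdot y=0$, rotate the pair to positive multiples of $(1,1,1,0,\dots)$ and $(2,-1,-1,0,\dots)$. Their images under $\phi$ have a negative inner product, since $\phi(2t)<2\phi(t)$ for $t>0$. The average of $(WVv)\cdot(WVv')$ over rotations $V$ is a positive multiple of $v\cdot v'$. Some admissible matrix therefore keeps the inner product negative, and we are in the previous case.\hfill$\square$

\end{document}
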